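# Turn the Embedding, Write the Mark: Second-Moment Watermarks by Rotation and Their Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

TwinMark trains a model to carry a secret $K$-bit payload in the second moment of its $d$-dimensional embedding. Writing the mark costs accuracy, whereas a rotation erases it without changing any cosine. We show that a rotation can also write it, and we determine how many bits fit. For arbitrary symmetric readouts, the scores that rotations reach contain an explicit convex set, obtained by matching eigenvalues with at most $K-1$ inversions. Least squares has no spurious local minimum for targets in this set. For random keys of rank proportional to $d$, the bound gives the optimal margin with its constant. If the readout signs are independent, the capacity of the channel is $(8+o(1))d$ bits, whatever the training procedure. If they are balanced, an embedding of effective rank $p$ holds $\Theta(dp)$ bits. When an embedding's energy lies on $o(d)$ directions and $K=o(dp)$ grows, a rotation found in polynomial time attains, to leading order, the best margin that any training could give.

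## 1 Introduction

A student that imitates an embedding inherits statistics of that embedding. The second-moment feature writer (SM-Feat) of TwinMark (Karim et al., 2026) uses this to pass a payload to the student. It trains the teacher until $K$ keyed linear functionals of the feature second moment have prescribed signs. In that study, marking lowers cosine nearest-neighbor accuracy by 1.9 points in teachers and by 4.4 points in feature-distilled students. The authors also show that rotating the embedding defeats their verifier at no cost. Erasing the mark is thus free, while writing it is not.

We therefore ask whether a rotation alone can write the payload, how many bits it can write, and how much margin it gives up against training. Such a writer would preserve every pairwise cosine exactly.

Existing results do not settle this. A rotation cannot change the spectrum, so the question is an inverse eigenvalue problem with $K$ linear constraints. Its convex relaxation is known to be exact for noncrossing families of readouts (Chandrasekaran et al., 2025), which forces $K=O(\log d)$. For the flat spectrum of rank $j$, semidefinite rounding (Tantipongpipat et al., 2019) is informative up to $K$ of order $j^2$. We treat every spectrum. For the flat one with $j\le d/2$ we reach order $jd$, which is optimal (Appendix A).

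Our contributions are:

1. *An inversion bound for every spectrum.* We give a deterministic convex set of attainable scores, on which least squares has no spurious local minimum. The number of inversions in the bound is optimal within a factor of two (Theorem 1).
2. *A writer that needs no training.* Descent over rotations reaches its target in polynomial time from any start (Proposition 1).
3. *The optimal margin.* For random keys, rotations fill the delocalized part of a ball with an explicit and optimal radius (Theorem 2).
4. *The capacity of the channel.* It is $8d$ to leading order for independent signs and $\Theta(dp)$ for balanced signs. The converses cover all writers (Theorems 3 and 4).

## 2 Problem Setting and Key Model

**Scores and margins.** Let $u(x)\in\mathbb R^d$ be the unit-norm embedding and let $\Sigma$ be the average of $u(x)u(x)^\top$ over the carrier inputs. Then $\Sigma$ is positive semidefinite (PSD) with trace one and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The key supplies a payload $b\in\{\pm1\}^K$ and readouts $W_k=V_kD_kV_k^\top$. Here $V_k\in\mathbb R^{d\times r}$ has orthonormal columns and $D_k$ is a diagonal sign matrix. Bit $k$ is read from the sign of
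$$s_k(\Sigma)=\langle W_k,\Sigma\rangle=\operatorname{tr}(W_k\Sigma).$$
Replacing $u$ by $Ru$ moves $\Sigma$ within its orbit $\mathcal O=\{R\Sigma R^\top:R\in SO(d)\}$. We compare
$$t_{\rm rot}=\max_{X\in\mathcal O}\min_k b_ks_k(X),\qquad t_\star=\max_{X\succeq0,\ \operatorname{tr}X=1}\min_k b_ks_k(X).$$
The second quantity is the key-only target of Karim et al. No training procedure can exceed it.

**Two spectral summaries.** Write $\Sigma^\circ=\Sigma-I/d$ and assume $\Sigma^\circ\ne0$. Split the semicircle law on $[-2,2]$ into $d$ intervals of equal mass, with conditional means $\gamma_1\ge\dots\ge\gamma_d$. With $\|\cdot\|_*$ the nuclear norm, set
$$p(\Sigma)=\frac{\|\Sigma^\circ\|_*^2}{\|\Sigma^\circ\|_F^2},\qquad g(\Sigma)=\sum_i\lambda_i\gamma_i .$$
The effective rank $p$ is comparable to the participation rank $1/\operatorname{tr}\Sigma^2$ whenever $\|\Sigma^\circ\|_*$ is bounded away from zero. The gain $g$ satisfies
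$$0.4\,\|\Sigma^\circ\|_*\le g(\Sigma)\le2 \tag{1}$$
(Appendix B.4). It tends to $2$ when all but $o(1)$ of the trace lies on $o(d)$ eigenvalues. A normalized projector of rank $j$ has $p=4j(1-j/d)$.

**Key model.** Theorem 1 and Proposition 1 are deterministic. Elsewhere, the $V_k$ are independent and uniformly distributed, independently of the signs and the payload, and
$$d\to\infty,\qquad r/d\to\rho\in(0,1],\qquad \max_k|w_k|\to0,\quad\text{where } w_k=\operatorname{tr}(D_k)/d .$$
The length $K$ may depend on $d$. The primary TwinMark study has $d=128$ and $r/d=1/8$. It does not specify how the signs are drawn, so we treat both *independent* uniform signs and *balanced* signs, meaning $\operatorname{tr}D_k=0$. "With high probability" (w.h.p.) means with probability tending to one.

## 3 The Rotation Writer

The owner trains an unmarked model, computes $\Sigma$, and picks a margin $t$. The target scores are $y_k=b_k\max(t,b_kw_k)$, and the writer minimizes
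$$f_y(X)=\tfrac12\|s(X)-y\|_2^2,\qquad X\in\mathcal O .$$
Each step computes the gradient and Hessian of $\Omega\mapsto f_y(e^\Omega Xe^{-\Omega})$ at zero, over skew-symmetric $\Omega$. It tries the negative gradient and a lowest Hessian eigenvector, and keeps the better move. We call $X$ *second-order critical* if this gradient vanishes and this Hessian is PSD. Every local minimum is second-order critical.

The accumulated rotation $R$ is appended to the embedding head. The classifier, all cosines and the verifier are unchanged. If a student $u_S$ imitates the unmarked teacher, then $Ru_S$ imitates the marked teacher with the same feature-matching loss.

## 4 From Inversions to Written Bits

**Arbitrary readouts: *counting inversions*.** For $\theta\in\mathbb R^K$, let $W(\theta)=\sum_k\theta_kW_k$ have eigenvalues $\mu_1(\theta)\ge\dots\ge\mu_d(\theta)$. An inversion of a permutation $\pi$ is a pair $i<j$ with $\pi(i)>\pi(j)$. Define
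$$h_n(\theta)=\min_{\operatorname{inv}(\pi)\le n}\sum_i\lambda_i\,\mu_{\pi(i)}(\theta),\qquad \mathcal B_n=\{y:\langle\theta,y\rangle\le h_n(\theta)\text{ for all }\theta\}.$$
The sets $\mathcal B_n$ are convex and decrease with $n$. By von Neumann's trace inequality, $h_0$ is the support function of $s(\mathcal O)$, so $\mathcal B_0$ is its convex hull.

**Theorem 1 (Inversion bound).** *Let $W_1,\dots,W_K$ be any real symmetric matrices.*

**(A) Attainable scores.** *We have $\mathcal B_{K-1}\subseteq s(\mathcal O)\subseteq\mathcal B_0$. If $y\in\mathcal B_{K-1}$, every second-order critical point of $f_y$ satisfies $s(X)=y$.*

**(B) Margin.** *With $q$ ranging over probability vectors and $\odot$ the entrywise product,*
$$\min_q h_{K-1}(b\odot q)\le t_{\rm rot}\le\min_q h_0(b\odot q).$$

Nonconvexity thus costs at most $K-1$ adjacent transpositions of eigenvalues. For even $K$, part (A) fails if $K-1$ is replaced by $K/2-1$ (Appendix B.1). One more inversion makes the result algorithmic.

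**Proposition 1 (Running time).** *Let $\|W_k\|_{\rm op}\le1$, $y\in\mathcal B_K$ and $0<\epsilon<1$. From any start, and with explicit step sizes, the rotation writer reaches $\|s(X)-y\|_2\le\epsilon$ in a number of steps polynomial in $d$, $K$ and $1/\epsilon$.*

**Keyed readouts: *the orbit fills a ball*.** Spreading $K$ inversions over $p$ leading directions moves each by about $K/p$ places. This should be harmless when $K/p$ is a small fraction of $d$. The next theorem proves it for all spectra at once.

**Theorem 2 (Attainable scores under a random key).** *For each $\epsilon\in(0,1)$ there is $\delta=\delta(\epsilon,\rho)>0$ with the following properties.*

**(A) Inner bound.** *W.h.p., for every $\Sigma$ with $K\le\delta\,d\,p(\Sigma)$, the set $\mathcal B_K$ contains every $w+z$ with*
$$\|z\|_2\le(1-\epsilon)\sqrt\rho\,g(\Sigma),\qquad\|z\|_\infty\le\delta\,g(\Sigma).$$

**(B) Outer bound.** *Let $\theta$ be a unit vector independent of the $V_k$, with $\|\theta\|_\infty\to0$. W.h.p., every $\Sigma$ satisfies*
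$$\langle\theta,s(\Sigma)-w\rangle\le(1+\epsilon)\sqrt\rho\,g(\Sigma).$$

Both events concern the key alone. They therefore cover embeddings that were trained with knowledge of the key.

## 5 Margin and Capacity

**Independent signs cap the payload at $8d$ bits.** Let $F(\kappa)=\mathbb E(\kappa-Z)_+^2$ for a standard normal $Z$. This is an increasing bijection from $\mathbb R$ to $(0,\infty)$ with $F(0)=1/2$.

**Theorem 3 (Sharp capacity for independent signs).** *Let the signs be independent and $K/d\to\alpha\in(0,\infty)$. Suppose $p(\Sigma)\to\infty$ and $g(\Sigma)\to g_0>0$. Then, in probability,*
$$\frac d{\sqrt r}\,t_{\rm rot}\to F^{-1}(g_0^2/\alpha),\qquad\frac d{\sqrt r}\,t_\star\to F^{-1}(4/\alpha).$$
*Hence, w.h.p., a rotation writes every bit if $\alpha<2g_0^2$, and none does if $\alpha>2g_0^2$. Some embedding carries the payload if $\alpha<8$, and none does if $\alpha>8$.*

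For $g_0=2$ the two limits coincide. Training then gains nothing over a rotation to leading order, in either margin or capacity.

**Balanced signs raise the cap to order $dp$.** The $8d$ ceiling comes from the offsets $w_k$, which no rotation can change. Balancing the signs removes them.

**Theorem 4 (Capacity for balanced signs).** *Let the signs be balanced.*

**(A) Capacity.** *There are $c,C>0$, depending only on $\rho$, such that w.h.p. both statements hold.*

- *Every $\Sigma$ with $K\le c\,d\,p(\Sigma)$ can be rotated to carry each of the $2^K$ payloads with positive margin.*
- *No $\Sigma$ with $K\ge C\,d\,p(\Sigma)$ satisfies $\min_kb_ks_k(\Sigma)\ge0$ for the owner's payload $b$.*

**(B) Margin.** *If $K\to\infty$ and $K=o(d\,p(\Sigma))$, then in probability*
$$t_{\rm rot}=(1+o(1))\,g(\Sigma)\sqrt{\rho/K},\qquad t_\star=(2+o(1))\sqrt{\rho/K}.$$

In both theorems, the targets that prove the lower bounds lie in $\mathcal B_K$, so Proposition 1 applies to them.

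**Searching over rotations does not repair the verifier.** An owner might answer the rotation attack by maximizing the worst-bit margin over all rotations of the suspect. That statistic is $t_{\rm rot}$. In the regimes of Theorems 3 and 4(B), it has the same leading term under the owner's key and under an unrelated key, even for a marked model.

**The limits agree in scale with the reported targets.** At $d=128$, $r=16$ and $K=64$, the formulas give $t_\star\approx0.083$ for independent signs and $0.088$ for balanced signs. The lower bounds on $t_\star$ computed by Karim et al., which are twice their key-only targets, range from $0.061$ to $0.087$. This is a consistency check and not a finite-size guarantee.

## 6 Conclusion

The symmetry that erases a second-moment watermark can also write it. Up to constants, the spectrum alone decides how many bits an embedding can hold. Well below that limit, a rotation attains the best margin the spectrum allows while leaving the geometry of the embedding intact. Signs should be balanced, since independent signs stop every writer at $8d$ bits.

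## Appendix A. Related Work

### A.1 Rotations in Watermarking

The scores, the target $t_\star$ and the rotation attack are due to Karim et al. (2026). Coletta et al. (2026) mark speech by keyed rotations in principal planes of an anisotropic latent space, so the use of a rotation to write a mark is not ours. Sharma (2026) perturbs embeddings in a secret rotated basis. Our question is which prescribed scores a single global rotation can reach.

### A.2 Linear Images of Orbits

The set $s(\mathcal O)$ is a real joint $C$-numerical range. Its convex hull is known (Li et al., 2020) and underlies the relaxation of Candogan et al. (2019). Exact convexity results concern very few constraints or special structure (Au-Yeung and Tsing, 1983; Ramachandran et al., 2023). Chandrasekaran et al. (2025) prove exactness for noncrossing subspaces, whose nonzero members have simple spectrum. Such subspaces have dimension $O(\log d)$ (Friedland et al., 1984). Theorem 1 needs no such hypothesis, and it bounds the loss instead.

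For rank-$j$ projectors, Tantipongpipat et al. (2019, Theorem 1.9) round the relaxation with a controlled additive error. For our readouts with $r\ge2$, their error bound is at least $2/j$ after trace normalization. It exceeds the margin $2\sqrt{\rho/K}$ once $K>\rho j^2$. Theorem 4(B) loses only a factor $1-o(1)$ for all growing $K=o(jd)$, when $j\le d/2$.

The proof of Theorem 1 combines two known ideas. Linear functions on an orbit have critical points indexed by permutations (Brockett, 1991). Counting Hessian directions against the number of constraints is familiar from Burer–Monteiro analysis (Boumal et al., 2018). For rank-one $\Sigma$, Theorem 1 is a version of the index condition for quadratic maps (Agrachev and Sachkov, 2004, Chapter 20). We know of no earlier version for general spectra.

### A.3 Random Ranges and Capacity

Numerical ranges of a fixed number of independent Wigner matrices converge to balls (Collins et al., 2013; Gerhold and Shalit, 2019). For the convex hull, Theorem 2 is a statement of Dvoretzky–Milman type. Here it holds for the nonconvex image itself, for non-Gaussian readouts, and for up to order $d^2$ of them. The function $F$ is the one in Gardner's (1988) perceptron capacity.

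## Appendix B. Proofs

### B.1 The Inversion Bound

For skew-symmetric $\Omega$, put $J\Omega=s([\Omega,X])$ and
$$Q_{W,X}(\Omega)=\tfrac12\langle W,[\Omega,[\Omega,X]]\rangle=-\tfrac12\langle[\Omega,W],[\Omega,X]\rangle .$$
With $\theta=y-s(X)$, Taylor expansion gives
$$f_y(e^\Omega Xe^{-\Omega})=f_y(X)-\langle\theta,J\Omega\rangle+\tfrac12\|J\Omega\|_2^2-Q_{W(\theta),X}(\Omega)+O(\|\Omega\|_F^3),\tag{2}$$
and $\langle\theta,J\Omega\rangle=\operatorname{tr}(\Omega[X,W(\theta)])$.

If $X=\operatorname{diag}(x)$ and $W=\operatorname{diag}(\nu)$, then
$$Q_{W,X}(\Omega)=\sum_{i<j}\Omega_{ij}^2(x_i-x_j)(\nu_j-\nu_i).\tag{3}$$
Call a pair $\{i,j\}$ *opposed* if its coefficient in (3) is positive.

**Lemma 1.** *Suppose $X$ and $W$ are diagonal, with decreasingly ordered eigenvalues $\lambda$ and $\mu$, and have $n$ opposed pairs. Then $\langle W,X\rangle=\sum_i\lambda_i\mu_{\pi(i)}$ for some $\pi$ with $n$ inversions.*

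*Proof.* Order the basis by decreasing $x_i$, breaking ties by decreasing $\nu_i$. Let $\pi(i)$ be the rank of $\nu_i$ in decreasing order, breaking ties by index. For $i<j$, we have $\pi(i)>\pi(j)$ exactly when $\nu_i<\nu_j$. By the tie rule this forces $x_i>x_j$. Thus the inversions are the opposed pairs. ∎

*Proof of Theorem 1.* (A) Let $X$ be second-order critical for $f_y$, and suppose $\theta=y-s(X)\ne0$. The linear term of (2) vanishes. Hence the range of $J$ lies in $\theta^\perp$, and $\operatorname{rank}J\le K-1$. Also $[X,W(\theta)]$ is skew-symmetric and orthogonal to all skew-symmetric matrices, so it is zero. Diagonalize $X$ and $W(\theta)$ together.

The Hessian condition gives $Q_{W(\theta),X}\le0$ on $\ker J$. By (3), this form is positive definite on the span of the opposed pairs. That span therefore meets $\ker J$ trivially, so there are at most $K-1$ opposed pairs. Lemma 1 gives
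$$\langle\theta,s(X)\rangle\ge h_{K-1}(\theta)\ge\langle\theta,y\rangle .$$
This says $\|\theta\|_2^2\le0$, a contradiction. A global minimizer exists by compactness, so $y\in s(\mathcal O)$. The outer inclusion holds because $\mathcal B_0$ is the convex hull.

(B) The upper bound follows from $\min_kb_ks_k(X)\le\langle b\odot q,s(X)\rangle\le h_0(b\odot q)$.

For the lower bound, let $t=\min_qh_{K-1}(b\odot q)$. Choose $X\in\mathcal O$ and $y$ with all $b_ky_k\ge t$ so as to minimize $\|y-s(X)\|_2$. Then $X$ minimizes $f_y$, and $\theta=y-s(X)$ satisfies $b_k\theta_k=(t-b_ks_k(X))_+$. Hence $\langle\theta,y\rangle=t\|\theta\|_1\le h_{K-1}(\theta)$. The proof of (A) used the hypothesis on $y$ only at this $\theta$, so $\theta=0$. ∎

**The number of inversions.** Let $K=d=2n$, and let $\Sigma$ have rank one, so that $h_{n-1}=\mu_n$. Regard $x,z\in\mathbb R^n$ as polynomials of degree less than $n$. As quadratic forms in $(x,z)$, take $\|x\|_2^2-\|z\|_2^2$ and the $2n-1$ coefficients of the product $xz$. They have no common zero on the unit sphere, so $0\notin s(\mathcal O)$.

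Every $W(\theta)$ has the form $\begin{pmatrix}aI&B\\B^\top&-aI\end{pmatrix}$, whose spectrum is symmetric about zero. Thus $\mu_n(\theta)\ge0$ for all $\theta$, and $0\in\mathcal B_{K/2-1}$.

### B.2 Running Time

*Proof of Proposition 1.* Suppose $\theta=y-s(X)$ has $\|\theta\|_2\ge\epsilon$. Since $y\in\mathcal B_0$, all $|\theta_k|\le2$, so $W=W(\theta)/(2K)$ has operator norm at most one. Since $y\in\mathcal B_K$,
$$\frac{h_K(\theta)}{2K}-\langle W,X\rangle\ge\frac{\epsilon^2}{2K}.\tag{4}$$
Set $\eta=\epsilon^2/(32Kd^2)$ and $\zeta=\eta^2/(16d)$. If $\|[X,W]\|_F>\zeta^2$, the gradient has norm at least $2K\zeta^2$. Assume otherwise. We will find a direction of negative curvature.

To *$\zeta$-cluster* a symmetric matrix, cut its ordered spectrum at gaps larger than $\zeta$ and replace each group by its mean. This moves the matrix by at most $d\zeta$ in operator norm and does not increase that norm.

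Let $X'$ be the $\zeta$-clustering of $X$. Let $W'$ be the block-diagonal part of $W$ along the eigenspaces of $X'$. Then $W'$ commutes with $X'$, and $\|W-W'\|_F\le\|[X,W]\|_F/\zeta\le\zeta$. The form $Q$ is bilinear in its two matrices and satisfies $|Q_{W,X}(\Omega)|\le2\|W\|_{\rm op}\|X\|_{\rm op}\|\Omega\|_F^2$. Therefore
$$|Q_{W,X}(\Omega)-Q_{W',X'}(\Omega)|\le4d\zeta\|\Omega\|_F^2=\tfrac14\eta^2\|\Omega\|_F^2 .$$

Let $X''$ and $W''$ be the $\eta$-clusterings of $X'$ and $W'$. They are diagonal in a common eigenbasis of $X'$ and $W'$, and they lie within $2d\eta$ of $X$ and $W$. If they had at most $K$ opposed pairs, Lemma 1 and Weyl's inequality would bound the left side of (4) by $8d^2\eta=\epsilon^2/(4K)$. So they have more than $K$.

Each of these pairs has coefficient above $\eta^2$ in the expansion (3) of $Q_{W',X'}$. Hence $Q_{W,X}\ge\frac14\eta^2\|\Omega\|_F^2$ on their span. This span contains a unit vector $\Omega\in\ker J$, along which the second derivative of $f_y$ is at most $-K\eta^2$ by (2).

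Along any curve $e^{\tau\Omega}Xe^{-\tau\Omega}$ with $\|\Omega\|_F=1$, the $n$th derivative of each score is at most $2^n$ in absolute value. The second and third derivatives of $f_y$ are therefore $O(K)$. A gradient step of length proportional to $\zeta^2$, or a curvature step of length proportional to $\eta^2$ with the better sign, lowers $f_y$ by a constant multiple of $K\zeta^4$. Since $f_y\le2K$, the writer needs $O(\zeta^{-4})$ steps. ∎

### B.3 Spectra of Keyed Combinations

Condition on the signs. Write $W_k=U_k(D_k\oplus0)U_k^\top$ with independent Haar matrices $U_k\in SO(d)$. Put
$$W_k^\circ=W_k-w_kI,\qquad W^\circ(\theta)=\sum_k\theta_kW_k^\circ .$$
Let $\mu^\circ(\theta)$ be the ordered spectrum of $W^\circ(\theta)$, and let $\bar\mu(\theta)=\mathbb E\mu^\circ(\theta)$. In this subsection $c$ and $C$ denote absolute constants.

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). If $\Phi$ is $\ell$-Lipschitz on $SO(d)^K$ for the metric $(\sum_k\|U_k-U_k'\|_F^2)^{1/2}$, then
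$$\Pr[\Phi\ge\mathbb E\Phi+u]\le\exp\!\big(-(d-2)u^2/(24\ell^2)\big).\tag{5}$$
For unit $\theta$, the Cauchy–Schwarz and Hoffman–Wielandt inequalities show that $\mu^\circ(\theta)$ is $2$-Lipschitz into $\ell_2$. Hence
$$\operatorname{Var}\mu_i^\circ(\theta)\le C/d,\qquad\mathbb E\|\mu^\circ(\theta)-\bar\mu(\theta)\|_\infty\le C\sqrt{\log d/d}.\tag{6}$$

**Lemma 2 (Norm bound).** *Let $E_j$ be fixed traceless symmetric matrices and $O_j$ independent Haar rotations. Put $a^2=d^{-1}\sum_j\|E_j\|_F^2$ and $a'=\max_j\|E_j\|_{\rm op}$. Then*
$$\mathbb E\Big\|\sum_jO_jE_jO_j^\top\Big\|_{\rm op}\le C(a+a').$$

*Proof.* Fix a unit vector $v$ and let $Z$ be a standard Gaussian vector. The variable $v^\top O_jE_jO_j^\top v$ has the law of $\mathbb E[Z^\top E_jZ/d\mid Z/\|Z\|_2]$. Use Jensen's inequality, $\operatorname{tr}E_j=0$, and the bound $\mathbb Ee^{x(Z_1^2-1)}\le e^{2x^2}$ for $|x|\le1/4$. They give
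$$\mathbb E\exp\Big(\tau\sum_jv^\top O_jE_jO_j^\top v\Big)\le e^{2\tau^2a^2/d}\qquad\text{for }|\tau|\le d/(4a').$$
The norm is at most twice the largest absolute value of the quadratic form on a $1/4$-net of size $9^d$. Its mean is thus at most $2\log(2\cdot9^d)/\tau+4\tau a^2/d$. Take $\tau=d/(a+4a')$. ∎

In particular, there is an absolute constant $C_0\ge2$ such that, for all $\theta$,
$$\|\bar\mu(\theta)\|_\infty\le\mathbb E\|W^\circ(\theta)\|_{\rm op}\le C_0\|\theta\|_2 .\tag{7}$$

**Lemma 3 (Semicircle law with edges).** *For each $\eta>0$ there is $\zeta=\zeta(\eta,\rho)>0$ such that, for large $d$,*
$$\big\|\bar\mu(\theta)-\sqrt\rho\,\|\theta\|_2\,\gamma\big\|_\infty\le\eta\qquad\text{whenever }\|\theta\|_2\le1,\ \|\theta\|_\infty\le\zeta .$$

*Proof.* By (7), the claim is immediate when $\|\theta\|_2\le\eta/(C_0+2)$. By homogeneity and a diagonal argument, it suffices to show that $\|\bar\mu(\theta)-\sqrt\rho\gamma\|_\infty\to0$ along every sequence of unit vectors with $\|\theta\|_\infty\to0$.

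Let $G$ be the isotropic Gaussian matrix on the traceless symmetric matrices, scaled so that $\mathbb E\|G\|_F^2=d$. Its mean ordered spectrum is within $o(1)$ of $\gamma$ in $\ell_\infty$, by Wigner's theorem and the convergence of the extreme eigenvalues (Anderson et al., 2010). It also satisfies (6), by Gaussian concentration.

*The bulk.* Conjugation acts irreducibly on the traceless symmetric matrices. Hence $W_k^\circ$ has the same mean and covariance as $\sqrt{\rho_k}\,G$, where $\rho_k=r/d-w_k^2\to\rho$ uniformly in $k$.

Fix $\omega\in\mathbb R$. By Duhamel's formula, the third derivative of $M\mapsto d^{-1}\operatorname{tr}e^{i\omega M}$ in a direction $Y$ is at most $|\omega|^3\|Y\|_{\rm op}^3$ in modulus. Replace the $W_k^\circ$ by independent Gaussian counterparts one at a time, as in Chatterjee (2006). The expectation changes by at most $C|\omega|^3\sum_k|\theta_k|^3\to0$.

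So the mean spectral measure of $W^\circ(\theta)$ tends to the semicircle law of variance $\rho$. By (6), so does the empirical measure of $\bar\mu(\theta)$, whose support is bounded by (7). Therefore
$$\mathbb E\|\mu^\circ(\theta)-\sqrt\rho\,\gamma\|_2^2=o(d).\tag{8}$$

*The edges.* Fix $n$. Split $\theta$ into $n$ disjoint blocks whose squared norms tend to $1/n$, and write $W^\circ(\theta)=\sum_{j\le n}Y_j$ accordingly. The $Y_j$ are independent and rotation invariant. We may therefore write $Y_j=O_j\operatorname{diag}(\nu_j)O_j^\top$, with ordered spectra $\nu_j$ and independent Haar matrices $O_j$.

Let the $\nu_j'$ be independent copies of the ordered spectrum of $\sqrt{\rho/n}\,G$, independent of everything else. Then $G'=\sum_jO_j\operatorname{diag}(\nu_j')O_j^\top$ has the law of $\sqrt\rho\,G$. By (8), applied to each block, $\mathbb E\|\nu_j-\nu_j'\|_2^2=o(d)$. By (6) and (7), $\mathbb E\max_j\|\nu_j-\nu_j'\|_\infty\le C/\sqrt n+o(1)$.

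Lemma 2, applied conditionally on the spectra, now gives
$$\mathbb E\|W^\circ(\theta)-G'\|_{\rm op}\le C/\sqrt n+o(1).$$
Apply Weyl's inequality and let $n\to\infty$. ∎

When $K$ is much larger than $d$, an adaptively chosen $\theta$ can create outlying eigenvalues. The next lemma absorbs them in a mixed norm.

**Lemma 4 (Uniformity).** *For each $\eta>0$ there is $L$ such that the following holds w.h.p. For all unit $\theta$, all $\pi$, and all $\Sigma$ with $LK\le d\,p(\Sigma)$,*
$$\Big|\sum_i\lambda_i\big(\mu^\circ_{\pi(i)}(\theta)-\bar\mu_{\pi(i)}(\theta)\big)\Big|\le\eta\|\Sigma^\circ\|_* .$$

*Proof.* Consider the symmetric norm
$$N(x)=\min_{x=x'+x''}\Big(\|x'\|_\infty+\sqrt{d/(LK)}\,\|x''\|_2\Big).$$
It is at most $\|x\|_\infty$, and at most $\min(1,\sqrt{d/(LK)})\|x\|_2$. Fix $\eta_0\le1/2$. By (5) and (6), for each unit $\theta$ and large $d$,
$$\Pr\big[N(\mu^\circ(\theta)-\bar\mu(\theta))>\eta_0\big]\le\exp\big(-c\eta_0^2\max(d,LK)\big).$$
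Choose $L$ with $c\eta_0^2L\ge2\log(3/\eta_0)$. A union bound shows that w.h.p. $N(\mu^\circ(\theta)-\bar\mu(\theta))\le\eta_0$ throughout an $\eta_0$-net of the sphere with at most $(3/\eta_0)^K$ points.

The map $\theta\mapsto N(\mu^\circ(\theta))$ is a seminorm, because symmetric norms of the spectrum are matrix norms. It is at most $C_0+\eta_0$ on the net, hence at most $2C_0+1$ on the sphere. Lidskii's theorem (Bhatia, 1997, Section III.4) gives
$$N(\mu^\circ(\theta)-\mu^\circ(\theta'))\le N(\mu^\circ(\theta-\theta')).$$
Weyl's inequality and (7) give $\|\bar\mu(\theta)-\bar\mu(\theta')\|_\infty\le C_0\|\theta-\theta'\|_2$. Thus $N(\mu^\circ(\theta)-\bar\mu(\theta))\le(3C_0+2)\eta_0$ on the whole sphere.

Both spectra sum to zero, so we may replace $\lambda$ by $\lambda^\circ=\lambda-1/d$ in the claim. The condition $LK\le dp$ says that $\|\lambda^\circ\|_2\le\sqrt{d/(LK)}\,\|\lambda^\circ\|_1$. Hence $|\langle\lambda^\circ,x\rangle|\le\|\lambda^\circ\|_1N(x)$ for every $x$. Take $\eta_0=\min(1/2,\eta/(3C_0+2))$. ∎

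### B.4 The Cost of Few Inversions

Write $S_j(\nu)=\nu_1+\dots+\nu_j$ and $j^*=\min(j,d-j)$. Summation by parts gives, for any vector $\nu$ with zero sum,
$$\sum_i\lambda_i\nu_i=\sum_{j<d}(\lambda_j-\lambda_{j+1})S_j(\nu).\tag{9}$$
For $x>0$, the increments of $j\mapsto\min(j^*,x)$ sum to zero, are bounded by one, and have $\ell_1$ norm at most $2x$. So (9) yields
$$\sum_{j<d}(\lambda_j-\lambda_{j+1})\min(j^*,x)\le\min\big(\|\lambda^\circ\|_1,\ \sqrt{2x}\,\|\lambda^\circ\|_2\big).\tag{10}$$

Let $\phi(x)$ be the mean of the top fraction $x$ of the semicircle law, so that $S_j(\gamma)=j\phi(j/d)$. The function $\phi$ is continuous and decreasing on $[0,1]$, with $\phi(0)=2$ and $\phi(1/2)=8/(3\pi)$. By symmetry, $\frac8{3\pi}j^*\le S_j(\gamma)\le2j^*$. Moreover,
$$\sum_{j<d}(\lambda_j-\lambda_{j+1})j^*=\sum_i|\lambda_i-\lambda_{\lceil d/2\rceil}|\ge\tfrac12\|\lambda^\circ\|_1 .$$
With (9), this proves the lower bound in (1). The upper bound follows from $\gamma_i\le2$.

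**Lemma 5.** *For each $\eta>0$ there is $\beta>0$ such that the following holds for large $d$. Let $\nu$ be nonincreasing, with zero sum and $\|\nu\|_\infty\le C_0$. Suppose that, for some $a\in[0,1]$,*
$$S_j(\nu)\ge aS_j(\gamma)-\beta^2d\qquad\text{for all }j .$$
*If $\operatorname{inv}(\pi)\le\beta^4d\,p(\Sigma)$, then $\sum_i\lambda_i\nu_{\pi(i)}\ge a\,g(\Sigma)-\eta\|\Sigma^\circ\|_*$.*

*Proof.* Choose $\beta\le1/4$ so that $8C_0\beta\le\eta/2$ and $\phi$ varies by at most $\eta/2$ on intervals of length $2\beta$. Put $m=\lceil\beta^2d\rceil$ and $x=\beta^2p(\Sigma)$.

Fix $j\le d/2$. An index $i\le j$ with $\pi(i)>j+m$ is the left member of more than $m$ inversions. So there are at most $\min(j,x)$ such indices. Replace their values $\pi(i)$ by unused values in $\{1,\dots,j+m\}$. Any $j$ entries of $\nu$ among the first $j+m$ sum to at least $\sum_{i=m+1}^{m+j}\nu_i$. Hence
$$\sum_{i\le j}\nu_{\pi(i)}\ge\sum_{i=m+1}^{m+j}\nu_i-2C_0\min(j,x).$$
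Let $n=j+\lceil\beta d\rceil$, so that $m+j\le n\le d$ and $m/n\le2\beta$. By monotonicity and the hypothesis,
$$\frac1j\sum_{i=m+1}^{m+j}\nu_i\ge\frac1{n-m}\sum_{i=m+1}^{n}\nu_i\ge\frac{S_n(\nu)}n-\frac{2C_0m}n\ge a\,\phi(j/d)-\frac\eta2-\beta-4C_0\beta .$$
Combining the two displays,
$$\sum_{i\le j}\nu_{\pi(i)}\ge aS_j(\gamma)-\Big(\frac\eta2+5C_0\beta\Big)j^*-2C_0\min(j^*,x).$$

The same inequality holds for $j>d/2$. To see this, apply it at $d-j$ to the vector $(-\nu_{d+1-i})_i$ and the permutation $i\mapsto d+1-\pi(d+1-i)$. This reflection preserves the hypotheses and the number of inversions.

Now multiply by $\lambda_j-\lambda_{j+1}$, sum over $j$, and use (9) and (10). Since $\sqrt{2x}\,\|\lambda^\circ\|_2=\sqrt2\,\beta\|\lambda^\circ\|_1$, the total error is at most $(\eta/2+8C_0\beta)\|\lambda^\circ\|_1$. ∎

*Proof of Theorem 2.* (A) Put $c_1=\rho/(8C_0)$ and $\eta=\epsilon c_1/10$. Take $\beta$ from Lemma 5, $L$ from Lemma 4, and $\zeta$ from Lemma 3 at accuracy $\beta^2$. Set
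$$\delta=\min(\beta^4,\ 1/L,\ \epsilon c_1\zeta/2).$$
Fix a unit vector $\theta$. Let $\theta'$ be $\theta$ with all coordinates of modulus above $\zeta$ set to zero. Then $\|\theta-\theta'\|_1\le1/\zeta$. We bound $S_j(\bar\mu(\theta))$ from below in two ways.

First, the sum of the top $j$ eigenvalues is a convex function of the matrix. The discarded terms have mean zero and are independent of the rest. Jensen's inequality and Lemma 3 give
$$S_j(\bar\mu(\theta))\ge S_j(\bar\mu(\theta'))\ge\sqrt\rho\,\|\theta'\|_2S_j(\gamma)-\beta^2d .$$

Second, $\mathbb E\|\mu^\circ(\theta)\|_2^2=(\rho+o(1))d$ uniformly in $\theta$. So (6) gives $\|\bar\mu(\theta)\|_2^2\ge\rho d/2$, and then (7) gives $\|\bar\mu(\theta)\|_1\ge\rho d/(2C_0)$. The sequence $S_j(\bar\mu(\theta))$ is concave in $j$, vanishes at $0$ and $d$, and has maximum $\|\bar\mu(\theta)\|_1/2$. Therefore
$$S_j(\bar\mu(\theta))\ge\frac{\rho j^*}{4C_0}\ge c_1S_j(\gamma).$$

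Lemma 5 thus applies with $a=\max(c_1,\sqrt\rho\|\theta'\|_2)$. On the event of Lemma 4, and using (1),
$$h_K(\theta)-\langle\theta,w\rangle\ge a\,g-2\eta\|\Sigma^\circ\|_*\ge(a-\epsilon c_1/2)\,g .$$
On the other hand, every admissible $z$ satisfies
$$\langle\theta,z\rangle\le\|\theta'\|_2\|z\|_2+\|z\|_\infty/\zeta\le(1-\epsilon)a\,g+\epsilon c_1g/2\le(a-\epsilon c_1/2)\,g .$$
Hence $w+z\in\mathcal B_K$.

(B) By von Neumann's inequality, every $\Sigma$ satisfies
$$\langle\theta,s(\Sigma)-w\rangle\le\sqrt\rho\,g(\Sigma)+\|\Sigma^\circ\|_*\,\|\mu^\circ(\theta)-\sqrt\rho\,\gamma\|_\infty .$$
The last norm tends to zero in probability by Lemma 3 and (6). Conclude by (1). ∎

### B.5 Margins and Thresholds

*Proof of Theorem 3.* Put $\xi_k=b_k\operatorname{tr}(D_k)/\sqrt r$. These are independent normalized sums of $r$ signs, and $b_kw_k=\xi_k\sqrt r/d$. Fix $\kappa\in\mathbb R$ and set
$$z_k=b_k\frac{\sqrt r}d(\kappa-\xi_k)_+ .$$
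Hoeffding's inequality gives $\max_k|\xi_k|=O(\sqrt{\log d})$ w.h.p., so $\|w\|_\infty$ and $\|z\|_\infty$ tend to zero. The $\xi_k$ are asymptotically normal with bounded fourth moments. Chebyshev's inequality then gives $\|z\|_2^2\to\rho\,\alpha F(\kappa)$ in probability.

Suppose $\alpha F(\kappa)<g_0^2$. Since $p\to\infty$, we have $K=o(dp)$. Theorems 2(A) and 1 show that $w+z$ is attained. Its signed scores are $\max(\kappa,\xi_k)\sqrt r/d$, so $t_{\rm rot}\ge\kappa\sqrt r/d$.

Conversely, suppose that a trace-one PSD matrix $X$ has all signed scores at least $\kappa\sqrt r/d$. Then $\langle z,s(X)-w\rangle\ge\|z\|_2^2$. The vector $\theta=z/\|z\|_2$ depends only on the signs and the payload, so Theorem 2(B) applies. It forces $\alpha F(\kappa)\le g(X)^2+o(1)$.

On the orbit, $g(X)\to g_0$, which proves the first limit. In general $g(X)\le2$, which gives the upper bound for $t_\star$. For the matching lower bound, rotate a normalized projector of rank $\lfloor\sqrt d\rfloor$, for which $p\to\infty$ and $g\to2$. ∎

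*Proof of Theorem 4.* Here $w=0$.

(B) Theorem 2(A) applies to $z=(1-\epsilon)g\sqrt{\rho/K}\,b$ once $K$ is large. Theorem 2(B) with $\theta=b/\sqrt K$ gives the upper bounds on both $t_{\rm rot}$ and $t_\star$. Since $p\le d$, we have $K=o(d^2)$. A normalized projector whose rank $j$ satisfies $K/d\ll j\ll d$ then gives the lower bound on $t_\star$.

(A) For the first statement, apply Theorem 2(A) with $\epsilon=1/2$ and $z=\min(\delta,\sqrt\rho/2)\,g\,b/\sqrt K$. The event does not depend on $b$.

For the second, let $T$ be the set of traceless symmetric $Y$ with $\|Y\|_F=1$ and $\|Y\|_*^2\le K/(Cd)$, where $C$ is chosen below. If $K<Cd$, then $T$ is empty and there is nothing to prove. Put
$$\sigma_k(Y)=b_k\langle W_k,Y\rangle,\qquad\Xi=\min_{Y\in T}\sum_k\sigma_k(Y)_- ,$$
where $x_-=\max(-x,0)$. It suffices to show that $\Xi>0$ w.h.p., because a counterexample $\Sigma$ would give the value zero at $Y=\Sigma^\circ/\|\Sigma^\circ\|_F$.

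Each $\sigma_k(Y)$ has mean zero. By irreducibility, its variance is $2r/((d-1)(d+2))$, which is at least $\rho/d$ for large $d$. By (5), its fourth moment is $O(d^{-2})$. Hölder's inequality gives $\mathbb E\,\sigma_k(Y)_-\ge c_2/\sqrt d$, where $c_2>0$ depends only on $\rho$.

Let $\varepsilon_k$ be independent uniform signs. Symmetrization, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and (7) give
$$\mathbb E\,\Xi\ge\frac{c_2K}{\sqrt d}-2\,\mathbb E\max_{Y\in T}\Big\langle\sum_k\varepsilon_kb_kW_k,Y\Big\rangle\ge\Big(c_2-\frac{2C_0}{\sqrt C}\Big)\frac K{\sqrt d}.$$
Take $C=(4C_0/c_2)^2$, so that $\mathbb E\,\Xi\ge c_2K/(2\sqrt d)$. The function $\Xi$ is $2\sqrt K$-Lipschitz in $(U_k)_k$. By (5), $\Pr[\Xi=0]\le e^{-c_3K}$ for some $c_3>0$ depending only on $\rho$. This tends to zero because $K\ge Cd$. ∎

## Appendix C. Limitations

**What the theorems cover.** Theorem 1 holds in every dimension and for every readout rank. Theorems 2 to 4 are asymptotic, require $r$ proportional to $d$, and treat key expansion as independent randomness. We do not settle the case $r=o(d)$. For balanced signs we determine the order of the capacity, but not its constant. The running time is polynomial in exact arithmetic, and its exponent is not optimized.

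**What the writer does not change.** A second rotation still erases the mark. The writer preserves cosines, but a consumer that relies on fixed embedding coordinates must be given the rotation. We ran no distillation experiments, so inheritance by trained students rests on the transfer certificate of Karim et al. and its measured hypotheses.
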